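# Stein's unbiased risk estimate after rank selection: exact unbiasedness and its cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $p\times q$ matrix observed in standard Gaussian noise, Stein's unbiased risk estimate (SURE) is unbiased for the truncated singular value decomposition of fixed rank, but not when the rank is chosen by hard thresholding. This note shows that unbiasedness can survive a data dependent choice of rank, even though the estimator jumps across hypersurfaces and is not weakly differentiable. Keeping one singular value more than hard thresholding does is an example. Among rules based on the singular values, those for which the SURE formula stays unbiased for all means are characterized by a conservation law. We then determine what this property costs. For means of bounded rank and bounded $p/q\ge1$, the smallest worst case excess risk over optimal hard thresholding is of exact order $q^{2/3}$, while fixed ranks lose at least order $q$. An explicit deterministic rule attains the rate, and the lower bound also covers randomized rules and rules that use the singular vectors.

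## 1. Introduction

Let $Y=\mu+Z$ be a $p\times q$ matrix, where $p\ge q$ and $Z$ has independent $\mathcal N(0,1)$ entries. Write $Y=\sum_k d_ku_kv_k^T$ with $d_1>\dots>d_q>0$. For $r\in\{0,\dots,q\}$, the reduced rank estimator and its divergence are
$$\hat\mu(r)=\sum_{k\le r}d_ku_kv_k^T,\qquad D_r=pr+\sum_{k\le r<l}\frac{d_k^2+d_l^2}{d_k^2-d_l^2},$$
and
$$\mathrm{SURE}(r)=\|Y-\hat\mu(r)\|_F^2-pq+2D_r.$$
A *rule* $\hat r$ is a measurable, possibly randomized, choice of rank based on $Y$. We call it *neutral* if
$$E\,\mathrm{SURE}(\hat r)=E\|\hat\mu(\hat r)-\mu\|_F^2\qquad\text{for all }\mu\in\mathbb R^{p\times q},$$
so that the selection requires no correction. Hard thresholding is the rule $r(\lambda)=\#\{k:d_k\ge\lambda\}$.

The divergence was computed by Candès et al. (2013) and Mukherjee et al. (2015). Hansen (2017) proved that fixed ranks are neutral, by an argument based on weak differentiability, and showed by simulation that $r(\lambda)$ is not. He pointed out that the same sequence of estimators thus has an unbiased risk estimate under one parametrization and a biased one under another.

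Selection generally costs extra degrees of freedom (Tibshirani 2015; Hansen & Sokol 2014). For piecewise Lipschitz estimators, Mikkelsen & Hansen (2018) express the extra term as an integral of the normal components of the jumps. Yang et al. (2026) restore unbiasedness by smoothing the threshold. Their smoothed estimator is no longer a truncation, and they make no claim of unbiasedness for a selected rank.

This note determines how far Hansen's theorem extends to selected ranks. Weak differentiability gives no extension for deterministic rules based on the singular values. Nevertheless there are many neutral rules, such as $\min\{r(\lambda)+1,q\}$. To measure how good they can be, we compare them with hard thresholding at the asymptotically optimal threshold of Gavish & Donoho (2014),
$$\lambda_*^2=\tfrac43(p+q)+\tfrac23\sqrt{p^2+14pq+q^2},$$
through the regret
$$\mathrm{Reg}(\hat r,\mu)=E\|\hat\mu(\hat r)-\mu\|_F^2-E\|\hat\mu(r(\lambda_*))-\mu\|_F^2.$$
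Theorems 1 and 2 show that for fixed $s\ge1$ and $\gamma\ge1$, $q\le p\le\gamma q$ and $q$ large,
$$c\,q^{2/3}\le\inf_{\hat r\text{ neutral}}\ \sup_{\operatorname{rank}\mu\le s}\mathrm{Reg}(\hat r,\mu)\le C\,q^{2/3}.\tag{1}$$
By comparison, a fixed rank $r\ge1$ has regret at least $cq$ at $\mu=0$, and rank zero has unbounded regret. Exact unbiasedness therefore costs a vanishing fraction of the worst case risk, which is of order $q$, but the cost cannot be removed.

## 2. Stein's lemma with a selected rank

Put $x_k=\log d_k$ and $\mathcal C=\{x_1>\dots>x_q\}$. In the coordinates $Y=U\operatorname{diag}(e^x)V^T$, Lebesgue measure is a constant times $J(x)\,dx\,dU\,dV$. Here $dU$ and $dV$ are Haar measures and
$$J(x)=\prod_kd_k^{\,p-q+1}\prod_{k<l}(d_k^2-d_l^2).$$
Let $a_j=e_1+\dots+e_j$, $a_0=0$ and $\partial_j=a_j\cdot\nabla_x$. Direct differentiation gives
$$\partial_jY=\hat\mu(j),\qquad\partial_j\log J=D_j.\tag{2}$$
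For a rule, let $\pi_j(Y)=P(\hat r=j\mid Y)$, and let $\bar\pi_j(x)$ be its average over $U$ and $V$.

**Proposition 1.** *Every neutral rule satisfies*
$$\sum_{j=1}^q\int\bar\pi_j\,\partial_j\Phi\,dx=0\tag{3}$$
*for all Lipschitz functions $\Phi$ with compact support in $\mathcal C$. Conversely, a rule that depends on $Y$ only through its singular values is neutral if it satisfies (3).*

*Proof.* Expanding the square shows that neutrality is equivalent to
$$E\big[D_{\hat r}-\langle\hat\mu(\hat r),Z\rangle\big]=0\quad\text{for all }\mu.\tag{4}$$
Let $\varphi$ be the density of $Z$, and put $\tilde\mu=\sum_j\pi_j\hat\mu(j)$ and $\tilde D=\sum_j\pi_jD_j$. Both are tempered distributions, because $\|\tilde\mu\|_F\le\|Y\|_F$ and each $D_j$ is homogeneous of degree zero and, by (2), locally integrable. Now (4) says that $(\tilde D-\nabla\cdot\tilde\mu)*\varphi=0$. Taking Fourier transforms gives $\nabla\cdot\tilde\mu=\tilde D$ in the sense of distributions. Testing this against $\Phi/J$ and using (2) gives (3) for smooth $\Phi$. The Lipschitz case follows by mollification.

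For the converse, fix $U$ and $V$ and put $\Phi_\mu(x)=J(x)\varphi(Y-\mu)$. This function vanishes on $\partial\mathcal C$, and it and its gradient are integrable on $\mathcal C$. It therefore lies in $W^{1,1}_0(\mathcal C)$, and (3) applies to it. Since $\partial_j\Phi_\mu=(D_j-\langle\hat\mu(j),Z\rangle)\Phi_\mu$, integration over $U$ and $V$ gives (4). ∎

Condition (3) says that the field $\sum_j\bar\pi_ja_j$ is divergence free. Suppose that $\hat r$ is constant on the cells of a locally finite polyhedral partition of $\mathcal C$. By the divergence theorem, it is neutral if and only if
$$a_j-a_i\text{ is tangent to every facet separating rank }i\text{ from rank }j.\tag{5}$$
This agrees with the surface formula of Mikkelsen & Hansen (2018).

**Corollary 1.** *For $\lambda>0$ and an integer $i$, let $\hat r$ be $r(\lambda)+i$ clipped to $[0,q]$. This rule is neutral if and only if $i\ne0$.*

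*Proof.* The facet $x_k=\log\lambda$ has normal $e_k$, and the jump of $a_{\hat r}$ across it is $e_{k+i}$ or zero. For $i=0$ it is $e_k$. ∎

A deterministic rule based on the singular values gives a weakly differentiable estimator only if it is constant almost everywhere. Indeed, $u_k^T\hat\mu(\hat r)v_k/d_k=1(\hat r\ge k)$ would be weakly differentiable wherever the singular values are distinct and positive, and $\mathcal C$ is connected.

## 3. Singular values of Gaussian matrices

From now on $q\le p\le\gamma q$ and $q$ is large. Positive constants $c,C$, and the meaning of "large", depend only on $\gamma$ and, where it occurs, $s$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. Put $d_\pm=\sqrt p\pm\sqrt q$.

We use the Gaussian Poincaré inequality, the bound $P(\|Z\|>d_++u)\le e^{-u^2/2}$, and the following results:
$$P\big(\|Z\|^2\ge(1+\epsilon)d_+^2\big)\le Ce^{-cq\epsilon^{3/2}},\qquad0<\epsilon\le1,\tag{6}$$
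$$P\big(d_q(Z)\le\epsilon d_-\big)\le C\epsilon+e^{-cp},\qquad\epsilon>0.\tag{7}$$
They follow from Ledoux & Rider (2010, Theorem 2) and Rudelson & Vershynin (2009, Theorem 1.1), respectively.

In Lemmas 1–3 the $d_k$ are the singular values of $Z$. Define
$$W=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad T(\zeta)=\zeta-\operatorname{tr}(\zeta-W)^{-1},\qquad R(\zeta)=\frac{(\zeta^2-d_+^2)(\zeta^2-d_-^2)}{\zeta^2}.$$
For $\zeta=\tau+i\eta$ with $\eta>0$,
$$\eta\operatorname{Im}T(\zeta)=\eta^2+\sum_\omega\frac{\eta^2}{|\zeta-\omega|^2},\tag{8}$$
where $\omega$ runs over the eigenvalues of $W$. The first lemma adapts the loop equation argument of Bourgade, Mody & Pain (2022).

**Lemma 1.** *For $\tau\ge0$, $\eta>0$ and every integer $a\ge1$,*
$$\|T\|_a\le|R|^{1/2}+C_a/\eta,\qquad\|T^2-R\|_a\le C_a\big(|R|^{1/2}/\eta+1/\eta^2\big).$$

*Proof.* Put $t_k=d_k^2$, $z=\zeta^2$ and $M=\sum_k(z-t_k)^{-1}$. Then $T=\zeta-(p-q)/\zeta-2\zeta M$, and $T^2-R=4Q$ with $Q=zM^2+(p-q-z)M+q$. The density of $(t_k)$ is proportional to $\prod_{k<l}|t_k-t_l|\prod_kt_k^{(p-q-1)/2}e^{-t_k/2}$. Integration by parts with the vector field $(\chi t_k/(z-t_k))_k$ gives
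$$E\Big[\chi Q+\chi\sum_k\frac{t_k}{(z-t_k)^2}+2\sum_k\frac{t_k}{z-t_k}\frac{\partial\chi}{\partial t_k}\Big]=0.$$
Take $\chi=\bar Q|Q|^{2a-2}$. We have $\partial Q/\partial t_k=-\zeta T/(z-t_k)^2$ and $|\zeta+d_k|\ge\max\{|\zeta|,d_k\}$. Also, (8) gives $\sum_k|\zeta-d_k|^{-2}\le|T|/\eta$. Hence
$$E|Q|^{2a}\le E\big[|Q|^{2a-1}|T|\big]/\eta+4a\,E\big[|Q|^{2a-2}|T|^2\big]/\eta^2.$$
Hölder's inequality yields $\|Q\|_{2a}\le C_a\|T\|_{2a}/\eta$. Thus $\|T\|_{4a}^2\le|R|+C_a\|T\|_{4a}/\eta$, and both claims follow. ∎

**Lemma 2.** *(a) If $y\ge Cj^{2/3}$, then $P(|d_j-d_+|>yq^{-1/6})\le Cy^{-3}$.*

*(b) With probability at least $0.9$, we have $d_1\le2d_+$ and, for all $j$,*
$$\sum_{l\le j}\sum_{k\ne l}(d_k-d_l)^{-2}\le Cq^{1/3}j^{11/6}.$$

*Proof.* (a) The upper tail follows from (6) and the Gaussian tail bound.

For the lower tail, let $1\le y\le q^{2/3}/2$, $u=yq^{-1/6}$ and $\tau=d_+-u$. Then $-Cq^{1/3}y\le R(\tau)\le-cq^{1/3}y$, and $|R'|\le C\sqrt q$ within distance $u$ of $\tau$. Fix a small $\epsilon>0$. At $\tau+i\epsilon u$ and at $\tau+iu$, Lemma 1 gives $\|T^2-R\|_2\le C_\epsilon q^{1/3}y^{-1/2}$. Note that $(\operatorname{Im}T)^2\ge-\operatorname{Re}T^2$. So, except with probability $C_\epsilon y^{-3}$, the quantity (8) is at least $c\epsilon y^{3/2}$ at the first point and at most $Cy^{3/2}$ at the second, with $c,C$ independent of $\epsilon$.

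The term $\eta^2$ in (8), and each term with $|\omega-\tau|>u$, is at the first point at most $2\epsilon^2$ times its value at the second. Hence $[d_+-2u,d_+]$ contains at least $(c\epsilon-2C\epsilon^2)y^{3/2}$ singular values. This proves (a) after adjusting constants, since the lower tail event is empty for $y>d_+q^{1/6}$.

(b) By (7), fix $\epsilon$ such that all $d_k$ lie in $[\epsilon d_-,2d_+]$ with probability at least $0.98$. For $y\ge1$ put $\eta=q^{-1/6}y^{-1/2}$. Take $\tau\in[\epsilon d_-,2d_+]$ with $|\tau-d_+|\le yq^{-1/6}$, and let $I=[\tau-\eta,\tau+\eta]$ and $\zeta=\tau+i\eta$. Then $|R(\zeta)|\le C/\eta^2$, so every moment of $N=1+\eta|T(\zeta)|$ is bounded. We claim that for $0<\delta\le\eta$,
$$E\,\#\{(k,l):k\ne l,\ d_l\in I,\ |d_k-d_l|<\delta\}\le C(\delta/\eta)^2.\tag{9}$$

Label the singular values at random and condition on all but $d_k$. The conditional density of $d_k$ on $(0,\infty)$ is proportional to $|f|$, where
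$$f(u)=u^{p-q}e^{-u^2/2}\prod_{l\ne k}(u^2-d_l^2).$$
The function $-f'/f$ is $T$ with two poles removed. Therefore $N_k=1+\eta|f'/f|(\zeta)$ is at most $N+2$, and the analogue of (8) holds for the zeros of $f$.

Write $f=f_0f_1$, where $f_0$ is the polynomial carrying the zeros within $3\eta$ of $\tau$. Its degree is at most $10N_k$, and $|f_1'/f_1|(\zeta)\le11N_k/\eta$. By (8), moving from $\zeta$ to a real $u$ with $|u-\tau|\le2\eta$ changes $f_1'/f_1$ by at most $CN_k/\eta$. So for $d_l\in I$, the function $|f_1|$ varies by a bounded factor on $I'=[d_l-\eta/N_k,d_l+\eta/N_k]$.

Markov's polynomial inequality gives $\sup_{I'}|f_0'|\le CN_k^2|I'|^{-1}\sup_{I'}|f_0|$. It also implies $\sup_{I'}|f_0|\le CN_k^2|I'|^{-1}\int_{I'}|f_0|$. Since $f_0(d_l)=0$ and $|f|$ is even,
$$\int_{|u-d_l|<\delta,\ u>0}|f|\le CN_k^6(\delta/\eta)^2\int_{|u-\tau|\le2\eta,\ u>0}|f|$$
for $\delta\le\eta/N_k$. For larger $\delta\le\eta$ this bound is trivial. Summing over $l$ and $k$ bounds the left side of (9) by $C(\delta/\eta)^2EN^8$, which proves the claim.

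Now consider $\eta^2\sum_{l:\,d_l\in I}\sum_{k\ne l}(d_k-d_l)^{-2}$. Pairs at distance at least $\eta$ contribute at most $CN^2$. By (9) and subadditivity of $u^{9/10}$, the whole expression has a bounded moment of order $9/10$.

Let $\Sigma(y)$ be the same double sum, without the factor $\eta^2$, taken over all $d_l\in[\epsilon d_-,2d_+]$ with $|d_l-d_+|\le yq^{-1/6}$. This range is covered by $Cy^{3/2}$ intervals $I$, so
$$P\big(\Sigma(y)>Bq^{1/3}y^{11/4}\big)\le CB^{-9/10}y^{-3/40}.$$
These probabilities are summable over $y=1,2,4,\dots$. By (a), $|d_j-d_+|\le Bj^{2/3}q^{-1/6}$ for all $j$, except with probability $CB^{-3}$. Taking $B$ large and $y$ of order $j^{2/3}$ proves (b). ∎

The next lemma supplies the test function for (3). Let $\rho\propto J(x)e^{-\sum_kd_k^2/2}$ be the density of $x$ when $\mu=0$.

**Lemma 3.** *Let $\mathcal G\subset\mathcal C$ satisfy $\int_{\mathcal G}\rho\ge0.9$. There is a Lipschitz function $\Psi$ with compact support in $\mathcal C$, lying within $\ell^1$ distance $q^{-2/3}$ of $\mathcal G$, such that*
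$$0\le\Psi\le\rho,\qquad\int\Psi\ge\tfrac12,\qquad\partial_j\Psi\le Cjq^{2/3}\rho\quad\text{a.e. for all }j.$$

*Proof.* Put $S_j=\partial_j\log\rho=D_j-\sum_{k\le j}d_k^2$ and
$$H_{ij}=-\partial_iS_j=\sum_{k\le i\wedge j,\ l>i\vee j}\frac1{\sinh^2(x_k-x_l)}+2\sum_{k\le i\wedge j}d_k^2.$$
Then $0\le H_{ij}\le(H_{ii}H_{jj})^{1/2}$. We have $\sinh^{-2}(x_k-x_l)\le d_1^2(d_k-d_l)^{-2}$. So by Lemma 2(b), on a set $\mathcal H$ of probability at least $0.9$,
$$H_{jj}\le\alpha_j^2\quad\text{for all }j,\qquad\alpha_j=Cq^{2/3}j^{11/12}\ge1.$$

For $x\in\mathcal H$, we have $H_{jj}\le e^2\alpha_j^2$ on the segment from $x$ to $x+a_j/\alpha_j$. Therefore $\rho(x+a_j/\alpha_j)\ge\rho(x)e^{S_j(x)/\alpha_j-4}$, and $\int_{\mathcal H}e^{S_j/\alpha_j}\rho\le e^4$. The part of $\mathcal H$ where $S_j>B\alpha_jj^{1/12}$ thus has probability at most $e^{4-Bj^{1/12}}$. Taking $B$ large, we obtain a compact set $\mathcal K\subset\mathcal G\cap\mathcal H$ of probability at least $1/2$ on which $S_j\le Cjq^{2/3}$ for all $j$.

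Put $\beta_j=4\alpha_jj^{1/12}$, which is of order $jq^{2/3}$, and give $h=\sum_jh_ja_j$ the norm $\sum_j\beta_j|h_j|$. Let $x\in\mathcal K$ and let $h$ have norm at most one. The bound on $H_{jj}$ implies $x_j-x_{j+1}\ge1/(2\alpha_j)\ge2|h_j|$ for $j<q$. Hence $x+h\in\mathcal C$, and each difference $x_k-x_l$ changes by at most the smaller of half its value and one. Each coordinate also changes by at most one. It follows that $H_{jj}\le C\alpha_j^2$ on the segment from $x$ to $x+h$, and
$$S_j(x+h)\le S_j(x)+C\alpha_j\sum_i\alpha_i|h_i|\le Cjq^{2/3}.$$
Take $\Psi=\rho\,(1-\operatorname{dist}(\cdot,\mathcal K))_+$, with distance in this norm. On its support, $\partial_j\Psi\le((S_j)_++\beta_j)\rho$. Finally, $\sum_jj|h_j|\le q^{-2/3}$ gives the statement about the support. ∎

We now let $d_k,u_k,v_k$ refer to $Y$ again. Including the $k$th component changes the loss by
$$\ell_k=d_k^2-2d_ku_k^T\mu v_k=d_k(2u_k^TZv_k-d_k)\le\|Z\|^2.\tag{10}$$
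We have $\lambda_*^2\ge\frac43d_+^2$, so $\kappa=(\lambda_*-d_+)/5$ is of order $\sqrt q$. Put
$$\Omega=\{\|Z\|\le d_++\kappa\},\qquad\mathbb D_i=\{|\zeta-\lambda_*|\le i\kappa\},\qquad I_*=\mathbb D_1\cap\mathbb R.$$
Then $P(\Omega^c)\le e^{-cq}$. Let $\theta$ be the square root of $R$ on $\mathbb D_3$ that is positive on the real axis, and put
$$F(d)=d^2-2d\,\theta(d)=d^2-2\sqrt{(d^2-p-q)^2-4pq}.$$
Then $F(\lambda_*)=0$, and on $I_*$ the derivative of $F$ with respect to $\log d$ lies between $-Cq$ and $-cq$. Part (b) below is a uniform, quantitative form of the asymptotics used by Gavish & Donoho (2014) and Nadakuditi (2014).

**Lemma 4.** *(a) $\big\|1_\Omega\sup_{\mathbb D_2}|T-\theta|\big\|_2\le C$.*

*(b) If $\operatorname{rank}\mu\le s$, then $E[\,|\ell_k-F(d_k)|;\,d_k\in I_*]\le C\sqrt q$ for every $k$.*

*Proof.* (a) On $\Omega$ the function $h=T^2-R$ is analytic and $O(q)$ on $\mathbb D_3$. Lemma 1 gives $\|1_\Omega h(\zeta)\|_2\le C\min\{q,\sqrt q/|\operatorname{Im}\zeta|\}$ there. Cauchy's formula on $\partial\mathbb D_3$ then gives $\|1_\Omega\sup_{\mathbb D_2}|h|\|_2\le C\log q$.

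If this supremum is below a small multiple of $q$, then $T=\pm\theta\sqrt{1+h/R}$ with one sign throughout $\mathbb D_2$. The sign is positive, because $T'>0$ and $2TT'=R'+h'>0$ at $\lambda_*$. Otherwise we use $|T-\theta|\le C\sqrt q$. In both cases $\sup_{\mathbb D_2}|T-\theta|\le Cq^{-1/2}\sup_{\mathbb D_2}|h|$, which proves (a).

(b) Let $G(\zeta)=(\zeta-W)^{-1}$ and $\Gamma=\operatorname{diag}(\Gamma_1I_p,\Gamma_2I_q)$, where
$$\Gamma_1=\frac{\zeta-\theta+(p-q)/\zeta}{2p},\qquad\Gamma_2=\frac{\zeta-\theta-(p-q)/\zeta}{2q}.$$
One checks that $\Gamma_1\Gamma_2=2/(\zeta^2-p-q+\zeta\theta)$. On $I_*$ this gives $\Gamma_i\asymp q^{-1/2}$, $|\Gamma_i'|\le C/q$ and $\Gamma_1'/\Gamma_1+\Gamma_2'/\Gamma_2=-2/\theta$.

Clip the eigenvalues of $W$ to $[-d_+-\kappa,d_++\kappa]$, which changes nothing on $\Omega$. For $\zeta\in\mathbb D_2$ the resulting resolvent is a $C/q$-Lipschitz function of $Z$ in Frobenius norm. By orthogonal invariance its mean consists of two scalar diagonal blocks. Their traces differ by $(p-q)/\zeta$ and, by (a), have sum $\zeta-\theta+O(1)$. The mean is therefore $\Gamma+O(1/q)$.

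Let $\Pi$ project onto the direct sum of the column and row spaces of $\mu$, and put
$$\mathcal E=\sup_{I_*}\big(\|\Pi(G-\Gamma)\Pi\|+\sqrt q\,\|\Pi(G'-\Gamma')\Pi\|\big).$$
Since $\Pi$ has rank at most $2s$, the Poincaré inequality and Cauchy's formula on $\partial\mathbb D_2$ give $E[\mathcal E;\Omega]\le C/q$.

On $\Omega\cap\{d_k\in I_*\}$, put $y_1=\mu v_k$, $y_2=\mu^Tu_k$ and $a=u_k^T\mu v_k$. Then $y_1$ and $y_2$ have length $O(\sqrt q)$, and $(u_k,v_k)=G(d_k)(y_1,y_2)$. Taking inner products, and using $G^2=-G'$, gives
$$a=\Gamma_i|y_i|^2+O(q\mathcal E)\quad(i=1,2),\qquad2=-\Gamma_1'|y_1|^2-\Gamma_2'|y_2|^2+O(\sqrt q\,\mathcal E).$$
Hence $a=\theta(d_k)+O(q\mathcal E)$ and $\ell_k=F(d_k)+O(q^{3/2}\mathcal E)$. The contribution of $\Omega^c$ is negligible by (10). ∎

## 4. Reduced rank estimators with unbiased SURE

We first construct the rule. Put
$$m=s+2,\quad L=\log\lambda_*,\quad K=q^{1/3},\quad\delta=q^{-3},\quad\mathcal A=[0,\delta)+(K+1)\delta\mathbb Z.$$
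The threshold is lowered by an amount governed by the gap $g=x_m-x_{m+1}$. Let
$$i=\lceil g/\delta\rceil,\qquad L_i=L-Ki\delta,\qquad r'=\#\{k<m:x_k\ge L_i\},$$
and define
$$\hat r=\begin{cases}\min\{r(\lambda_*)+1,q\}&\text{if }x_{m-1}\ge L,\\m&\text{if }x_{m-1}<L\text{ and }x_k-g-L\in\mathcal A\text{ for some }r'<k<m,\\r'&\text{otherwise.}\end{cases}\tag{11}$$

**Theorem 1.** *For $q\le p\le\gamma q$ and $q$ large, the rule (11) is neutral. Its regret is at most $Cq^{2/3}$ for every $\mu$ of rank at most $s$, and at most $Cq$ for every $\mu$.*

*Proof.* We verify (5) at generic points of the four kinds of facets.

1. *$x_k=L$ with $k\ge m-1$.* The rank changes from $k$ to $\min\{k+1,q\}$. The jump has no $k$th coordinate.
2. *$x_k=L_i$ with $k<m$.* Here $x_k-g-L\in-(K+1)i\delta+(0,\delta)$, so the rank is $m$ just below the facet. Just above it the rank is $k$ or $m$. Again the jump has no $k$th coordinate.
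3. *$x_k-g-L\in\partial\mathcal A$ with $r'<k<m$.* The normal is $e_k-e_m+e_{m+1}$, which is orthogonal to the only possible jump, $\pm(a_m-a_{r'})$.
4. *$g=i\delta$.* The indices whose contribution to $r'$ changes are those with $L_{i+1}<x_k<L_i$. For these, $x_k-g-L$ lies in $-(K+1)(i+1)\delta+(\delta,(K+1)\delta)$, which is disjoint from $\mathcal A$. So the second case of (11) holds on both sides or on neither. The jump is therefore orthogonal to the normal $e_m-e_{m+1}$.

Thus the rule is neutral. Since $0\le\hat r-r(\lambda_*)\le m$, (10) bounds its regret by $mE\|Z\|^2\le Cq$.

Now suppose that $\operatorname{rank}\mu\le s$. We may work on $\Omega$, where $d_{m-1}\le\|Z\|<\lambda_*$. If $r(\lambda_*)<k\le r'$, then $0<L-x_k\le K(g+\delta)$. Using $F$ when $d_k\in I_*$, and (10) otherwise, we get
$$\ell_k\le Cq\min\{1,K(g+\delta)\}+|\ell_k-F(d_k)|\,1(d_k\in I_*).$$
Weyl's inequalities give $d_{2s+3}(Z)\le d_{m+1}\le d_m\le d_1(Z)$, so $E\min\{g,1\}\le Cq^{-2/3}$ by Lemma 2(a). By Lemma 4(b), these indices contribute at most $Cq^{2/3}$ to the regret.

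The second case of (11) adds at most $Cq$ to the loss on $\Omega$. It therefore suffices to show that, for $k<m$, the event
$$B_k=\{x_k<L,\ x_k-g-L\in\mathcal A\}$$
has probability at most $Cq^{-1/3}$.

Fix $U$, $V$ and the coordinates other than $x_k$, which also fixes $g$. Let $f(x_k)=\Phi_\mu(x)1(x\in\mathcal C,\ x_k<L)$. The function $1_{\mathcal A}-1/(K+1)$ has a primitive bounded by $\delta$. The total variation of $f$ is $2\int(f')_+$, because its only possible jump is downwards. Moreover $f'\le(D_k+\lambda_*\|Z\|)f$ almost everywhere. Integration by parts gives
$$P(B_k)\le\frac1{K+1}+2\delta\,E\big[D_k+\lambda_*\|Z\|;\ d_k<\lambda_*\big].$$
The rule that takes rank $k$ if $d_k<\lambda_*$ and rank $q$ otherwise is neutral by (5). Subtracting (4) for the constant rank $q$ from (4) for this rule gives
$$E[D_k;\,d_k<\lambda_*]=E\Big[pq-\sum_{l>k}d_lu_l^TZv_l;\ d_k<\lambda_*\Big]\le Cq^2.$$
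Hence $P(B_k)\le Cq^{-1/3}$. ∎

**Theorem 2.** *For $q\le p\le\gamma q$ and $q$ large, every neutral rule satisfies*
$$\sup_{\operatorname{rank}\mu\le1}\mathrm{Reg}(\hat r,\mu)\ge c\,q^{2/3}.$$
*The rule may be randomized and may depend on all of $Y$.*

*Proof.* We bound the average regret under a prior that spreads $x_1$ over $[L-w,L+w]$, where $w=q^{-1/3}$. Write $x'=(x_2,\dots,x_q)$, and let $\rho_0$ be the density $\rho$ for dimensions $(p-1)\times(q-1)$.

*Step 1: typical values of $x'$.* Let $\mathcal F$ consist of the functions
$$d\mapsto d^2/q,\qquad d\mapsto q/(\lambda_*^2-d^2),\qquad d\mapsto\log(1-d^2/\zeta^2)\quad(\zeta\in I_*),$$
each continued as a constant beyond $d_++\kappa$. They are monotone, bounded by $C$, and $C/\sqrt q$-Lipschitz. Put $c_f=E\sum_kf(d_k(Z))$. The Poincaré inequality, applied also to the derivative in $\zeta$, gives
$$E\sup_{f\in\mathcal F}\Big|\sum_kf(d_k(Z))-c_f\Big|\le C.$$
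For the first function, $c_f\ge p-1$. For the second, Lemma 4(a) and $\theta(\lambda_*)=\lambda_*/2$ give $c_f=qM_*+O(\sqrt q)$, where
$$M_*=\frac14-\frac{p-q}{2\lambda_*^2}\in(0,\tfrac14].$$
Define
$$\mathcal G_A=\Big\{x':\ d_2\le d_++A,\ \ \sup_{f\in\mathcal F}\Big|\sum_{k\ge2}f(d_k)-c_f\Big|\le A\Big\}.$$

Write $Z=(z,Z_1)$, where $z$ is the first column. Let $Z_2$ be $Z_1$ without its first row, and put $Y_b=(z/\sqrt{1-b},Z_1)$ for $0\le b<1$. By interlacing, we can fix $A$ such that the following holds with probability at least $0.9$: the logarithms of the singular values of $Z_2$ form a point of $\mathcal G_A$, and $x'(Y_b)\in\mathcal G_A$ for all $b$.

Lemma 3, applied to $\rho_0$ and $\mathcal G_A$, now gives a function $\Psi(x')$ supported in $\mathcal G_{A+1}$. Put $\mathcal S=[L-w,L+w]\times\mathcal G_{A+1}$.

*Step 2: the prior.* Let
$$\mu=\sqrt{b/(1-b)}\;\xi v^T,$$
where $\xi\sim\mathcal N(0,I_p)$, $v$ is uniform on the unit sphere of $\mathbb R^q$, and $b$ is uniform on $[b_*-C_0w,b_*+C_0w]$, all independent. Here $b_*=\frac12+M_*\le\frac34$. The marginal law of $Y$ is orthogonally invariant, and given $b$ its singular values are distributed as those of $Y_b$. We claim that for a suitable constant $C_0$, the density $\rho_1$ of $x$ satisfies
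$$\rho_1(x)\ge c\,w^{-1}\rho_0(x')\ \text{ a.e. on }\mathcal S,\qquad\text{and}\qquad P(d_1\notin I_*)\le C/q.\tag{12}$$

The largest singular value of $Y_b$ is the solution $d>\|Z_1\|$ of
$$\hat b(d):=1-z^T(d^2-Z_1Z_1^T)^{-1}z=b.$$
Except with probability $e^{-cq}$, the derivative of $\hat b$ with respect to $\log d$ lies in $[c,C]$ on $I_*$. When $\|Z_1\|\le d_++\kappa$, the conditional variance of $\hat b(\lambda_*)$ given $Z_1$ is $O(1/q)$, and the conditional mean is $1-\operatorname{tr}(\lambda_*^2-Z_1Z_1^T)^{-1}$. By interlacing and Step 1, on this event $\hat b(\lambda_*)$ is within $C/\sqrt q$ in $L^2$ of
$$1-(p-q)/\lambda_*^2-M_*=b_*.$$
Chebyshev's inequality gives the second part of (12).

It also shows, for $C_0$ large, that with probability tending to one $\hat b$ maps $\{|\log d-L|\le w\}$ into the support of $b$. Conditioning on $Z$ and using Step 1, we get
$$\int_{\mathcal G_{A+1}}\rho_1(x_1,x')\,dx'\ge c/w\qquad\text{for a.e. }x_1\in[L-w,L+w].$$
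It remains to show that for fixed $x_1$, the ratio $\rho_1/\rho_0$ varies by a bounded factor over $\mathcal G_{A+1}$.

Given $b$, the likelihood ratio of $Y$ against $\mu=0$ is $(1-b)^{p/2}E_v\exp(b|Yv|^2/2)$, as in Onatski et al. (2013). Use the basis $v_1,\dots,v_q$ and parametrize the sphere by its last $q-1$ coordinates. The density of $x$ given $b$ becomes a function of $(b,x_1)$ times
$$\rho_0(x')\prod_{k\ge2}\Big(1-\frac{d_k^2}{d_1^2}\Big)^{1/2}E\big[(1-X)^{-1/2};X<1\big],\qquad X=\sum_{k\ge2}\frac{\chi_k^2}{b(d_1^2-d_k^2)},$$
where the $\chi_k$ are independent standard normal variables.

On $\mathcal S$, the product is within a constant factor of a function of $x_1$. The weights in $X$ are of order $1/q$, and $EX\le(M_*+o(1))/b\le0.6$. Thus $P(X>0.8)\le e^{-cq}$. The density of $X$ is at most $Cq$, as is seen from any two of its terms. The expectation above therefore lies between $1/2$ and
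$$\sqrt5+qe^{-cq}+Cq\int_0^{q^{-2}}u^{-1/2}\,du\le C.$$
This proves (12).

*Step 3: the average regret.* We have $E[\mu\mid Y,b,v]=bYvv^T$, so
$$E[\ell_k\mid Y]=d_k^2\big(1-2E[b\,(v^Tv_k)^2\mid Y]\big).$$
Given $Y$ and $b$, the density of $v$ is proportional to $\exp(\frac b2\sum_kd_k^2(v^Tv_k)^2)$. Exchanging two coordinates shows that the conditional mean of $(v^Tv_k)^2$ is at most that of $(v^Tv_1)^2$. For $k\ge2$ it is therefore at most $1/2$. Since $b\le4/5$, we obtain $E[\ell_k\mid Y]\ge d_k^2/5$ for all $k\ge2$ and almost all $Y$. On $\mathcal S$ we also have $\sum_{k=2}^jd_k^2\ge c(j-1)q$, because the $d_k$ are ordered and $\sum_{k\ge2}d_k^2\ge cq^2$.

On $\Omega$ we have $r(\lambda_*)\le1$, and the difference of the losses is
$$\big(1(\hat r\ge1)-1(x_1\ge L)\big)\ell_1+\sum_{k=2}^{\hat r}\ell_k.$$
The event $\Omega^c$ changes the expectation by $o(1)$. By (10), (12) and the Cauchy–Schwarz inequality, the event $d_1\notin I_*$ contributes $O(\sqrt q)$ to the first term. On $d_1\in I_*$, Lemma 4(b) allows us to replace $\ell_1$ by $F(d_1)$ at a cost of $O(\sqrt q)$. The resulting term is nonnegative.

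Define
$$P_1=P\big(1(\hat r\ge1)\ne1(x_1\ge L),\ w/2\le|x_1-L|\le w\big),\qquad P_2=E\big[(\hat r-1)_+;\,x\in\mathcal S\big].$$
We have shown that the average regret is at least
$$c\,qwP_1+c\,qP_2-C\sqrt q=c\,q^{2/3}\big(P_1+q^{1/3}P_2\big)-C\sqrt q.\tag{13}$$

*Step 4: the conservation law.* Let $\phi$ equal one on $[L-w/2,L+w/2]$, vanish outside $[L-w,L+w]$, and be linear in between. The function $\Phi=\phi(x_1)\Psi(x')$ has compact support in $\mathcal C$, contained in $\mathcal S$. We have $\partial_1\Phi=\phi'\Psi$ and, by Lemma 3,
$$\partial_j\Phi\le\phi'\Psi+C(j-1)q^{2/3}\rho_0\,1_{\mathcal S}\qquad(j\ge2).$$
Also $\int1(x_1\ge L)\phi'\Psi=-\int\Psi\le-\frac12$. Hence (3) gives
$$\frac12\le\int\big|1-\bar\pi_0-1(x_1\ge L)\big|\,|\phi'|\,\Psi+Cq^{2/3}\int_{\mathcal S}\sum_{j\ge2}(j-1)\bar\pi_j\,\rho_0.$$
By orthogonal invariance, $\bar\pi_j(x)=P(\hat r=j\mid x)$ under the prior. Using $|\phi'|\le2/w$, $\Psi\le\rho_0$ and (12), we get
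$$\tfrac12\le CP_1+Cwq^{2/3}P_2=C\big(P_1+q^{1/3}P_2\big).$$
Inserting this in (13) completes the proof. ∎

## 5. Final comments

The exponent $2/3$ comes from the edge of the noise spectrum, where the logarithms of the singular values are about $q^{-2/3}$ apart. The proofs can be read as a trade-off. If a neutral rule passes from discarding to keeping a component over a window of relative width $w$, the misplaced threshold costs $qw$. The conservation law then forces it to keep a noise component with probability of order $q^{-2/3}/w$, and each such component costs $q$. The two costs balance at $w=q^{-1/3}$.

The rule (11) establishes the rate, but its fine partition is not proposed for practical use. The rule $\min\{r(\lambda)+1,q\}$ is much simpler. It is neutral in all dimensions and, by (10), adds at most $E\|Z\|^2\le(\sqrt p+\sqrt q)^2+1$ to the risk of hard thresholding for every $\mu$ and $\lambda$. Its SURE can be computed from the existing fixed rank formula.

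The lower bound concerns truncations and the uncorrected SURE formula, and it uses unbiasedness for all means. It does not cover smooth shrinkage, corrected risk estimates, or unbiasedness on low rank means only. We have not determined the constants in (1), or the rate when $s$ or $p/q$ grows with $q$.
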